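# Pointwise Results on Generalized Penalized Spline Smoothing without Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the error at a single point of a penalized likelihood spline with equidistant knots and a difference penalty, under a quasi-uniform design. The log likelihood must be smooth and satisfy moment and identifiability conditions, but it need not be concave, and the spline coefficients are unconstrained. This includes exponential families with general smooth links and Student $t$ responses. For every global maximizer, exact or approximate, we prove a finite sample deviation bound. The mean squared error, truncated at a level that may grow exponentially in $n\rho$, is at most of order $\rho^{2\alpha}+1/(n\rho)$. Here $\rho$ is the effective bandwidth and $\alpha$, which may not exceed the order of the penalty, is the smoothness at the point. The number of knots and the smoothing parameter need only make $\rho$ small and $n\rho$ large relative to the resolution of the design. Away from the point, it suffices that the model holds with a Riemann integrable predictor ranging in a compact set. For coercive likelihoods the distant responses may instead be arbitrary, provided the average deviance is bounded. A linear expansion then gives the leading term of the error and, under a weak further condition on $\rho$, asymptotic normality.

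## 1 Introduction

Penalized splines go back to O'Sullivan (1986) and Eilers & Marx (1996). For normal responses the fit is linear in the data, and its theory is by now detailed. Claeskens, Krivobokova & Opsomer (2009) separated the scenario with few knots from the one with many knots. Li & Ruppert (2008) and Schwarz & Krivobokova (2016) derived equivalent kernels, and Xiao (2019) obtained integrated and uniform rates. Less is known for the model

$$\mathrm E(y|x)=h\{\eta(x)\},\tag{1.1}$$

where $y$ comes from an exponential family and $h$ is a known inverse link. Kauermann, Krivobokova & Fahrmeir (2009), henceforth KKF, fit (1.1) with splines of degree $q$ on $k$ intervals. Their Theorem 1 states a pointwise mean squared error of order $n^{-(2q+2)/(2q+3)}$. It assumes that $k$ is of order $n^{1/(2q+3)}$, that the smoothing parameter is $O(n^{2/(2q+3)})$, and that $\eta$ has $q+1$ derivatives on the whole interval. The argument inverts a Taylor series of the score equation, so it describes a root close to the truth. For many links the log likelihood is not concave, and it remains to be shown that the maximizer is this root.

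Much of the later work assumes concavity. Yoshida & Naito (2014) derive pointwise limits in generalized additive models with natural link, and Shang & Cheng (2013) do so for smoothing splines with a concave criterion. Huang & Su (2021) give $L_2$ rates in probability for concave models in both knot scenarios. If $\rho$ denotes the effective bandwidth, they require $k/(n\rho)\to0$ and hence $n\rho^2\to\infty$.

Without concavity, Mammen & van de Geer (1997) obtain $L_2$ rates for penalized quasi-likelihood smoothing splines. For a non-convex divergence, Kalogridis, Claeskens & Van Aelst (2023) show that some local optimum attains the $L_2$ rate, assuming $k^2=o(n^{1-\epsilon})$. The work closest to ours is Cattaneo, Feng & Shigida (2025), who develop uniform expansions for unpenalized estimators. They admit non-smooth losses and several covariates, which we do not. For non-convex losses, however, they confine the coefficients to a fixed box, and for spline bases they need $k^2/n\to0$ up to logarithms. These results assume smoothness on the whole domain, and their rates hold in probability.

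In this paper we bound the pointwise error of the unconstrained global maximizer for smooth one-parameter families, concave or not. The bound holds in finite samples and controls tails and truncated moments. Under a regular design it needs only that $\rho$ is small and $n\rho$ exceeds a constant, so $k$ may even exceed $n$. Smoothness is required at the point of interest only, together with one of two weak conditions on the remaining data. For binary responses with a logit, probit or cauchit link, the responses outside a fixed neighbourhood of the point can be completely arbitrary. To our knowledge, no pointwise result of this kind is available for non-concave penalized splines.

The proof compares the fit with a competitor that equals the Taylor polynomial of $\eta$ on an interval and equals the fit further out. Comparisons of this type, and the iteration that follows, come from the regularity theory of variational problems (Widman, 1971; Giaquinta & Giusti, 1982). Large values of the fit are handled with the compactification of Wald (1949) and the averaged densities used by Birgé & Massart (1993) and van de Geer (2000).

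Section 2 introduces the model and gives the main bound. Section 3 derives the linear expansion, and Section 4 concludes. All proofs are in the Appendix.

## 2 Generalized P-Spline Smoothing without Concavity

Let $x_1\le\dots\le x_n$ be fixed points in $[0,1]$ with responses $y_1,\dots,y_n$. Let $\ell(y,t)$ be the log density of a family $\mathrm P_t$, where $t$ ranges over an open interval $H$. We set $\ell(y,t)=-\infty$ for $t\notin H$ and write $\ell_i(t)=\ell(y_i,t)$. Primes denote derivatives in $t$. Model (1.1) is the case $\ell(y,t)=y\vartheta(t)-b\{\vartheta(t)\}+c(y)$ with $\vartheta=(b')^{-1}\circ h$.

Divide $[0,1]$ into $k$ equal cells, continue the knots equidistantly beyond the boundary, and let $B(z)=\{B_1(z),\dots,B_{k+q}(z)\}$ be the B-splines of degree $q\ge0$. For a spline $s=B\omega$, an integer $1\le m\le q+1$ and $\lambda\ge0$, the penalized log likelihood is

$$l_p(s)=\sum_{i=1}^n\ell_i\{s(x_i)\}-J(s),\qquad J(s)=\frac{\lambda k^{2m-2}}2\sum_{l=1}^{k+q-m}(\Delta^m\omega_l)^2,\tag{2.2}$$

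where $\Delta$ is the forward difference. For $m=q+1$, the numbers $k^q\Delta^m\omega_l$ are the jumps of $s^{(q)}$, so (2.2) is the criterion of KKF. Smaller $m$ gives the penalties of Eilers & Marx (1996). The effective bandwidth and the local sample size are

$$\rho=\max\left\{\frac1k,\Big(\frac{\lambda}{nk}\Big)^{1/(2m)}\right\},\qquad N=n\rho .\tag{2.3}$$

A maximizer of (2.2) may fail to exist or to be unique. We therefore fix $0<\zeta\le1$ and let $\hat\eta$ be any measurable *$\zeta$-maximizer*, that is, a spline with $l_p(\hat\eta)\ge\sup l_p-\zeta$. Under (A2) below such splines always exist, and every exact maximizer is one of them.

We fix $x\in[0,1]$, write $t_0=\eta(x)$, and denote by $\bar H$ the closure of $H$ in $[-\infty,\infty]$. The assumptions are as follows.

**(A1)** There are constants $c_1,c_2>0$ and a number $a_n\ge1$ such that each interval $I\subset[0,1]$ contains between $c_1n|I|-a_n$ and $c_2n|I|+a_n$ design points.

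**(A2)** For each $y$, the function $\ell(y,\cdot)$ is three times continuously differentiable on $H$, and $\exp\ell(y,\cdot)$ has a finite continuous extension to $\bar H$. For distinct $t\in H$ and $t'\in\bar H$, the functions $\exp\ell(\cdot,t)$ and $\exp\ell(\cdot,t')$ are not almost everywhere equal. The information $w(t)=\mathrm E_t\ell'(y,t)^2$ is positive. For each compact interval $K\subset H$, the envelope

$$M_K(y)=1+\sup_H\ell(y,\cdot)-\inf_K\ell(y,\cdot)+\sum_{\nu=1}^3\sup_K|\ell^{(\nu)}(y,\cdot)|$$

satisfies $\sup_{t\in K}\mathrm E_t\exp(\theta M_K)<\infty$ for some $\theta>0$.

**(A3)** There is a fixed neighbourhood $U$ of $x$ in $[0,1]$ that $\eta$ maps into a compact subset of $H$. The responses with $x_i\in U$ are independent with distributions $\mathrm P_{\eta(x_i)}$. For some $0<\alpha\le m$, some $L<\infty$ and some polynomial $p$ of degree less than $m$,

$$|\eta(z)-p(z)|\le L|z-x|^\alpha,\qquad z\in U.\tag{2.4}$$

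**(A4)** One of the following holds.

(a) $U=[0,1]$, and $\eta$ is continuous almost everywhere.

(b) $H=\mathbb R$ and the family is *coercive*: with positive $\mathrm P_{t_0}$-probability $\ell(y,t)\to-\infty$ as $t\to\infty$, and likewise as $t\to-\infty$. Moreover, with $D(y)=\sup_t\ell(y,t)-\ell(y,t_0)$, there is a constant $D_0$ such that $\mathrm P\{\sum_{i=1}^nD(y_i)>D_0n\}\le D_0e^{-n/D_0}$.

In case (b) no model is assumed outside $U$. The responses there may even depend on those inside $U$.

For $T\ge1$ we define the truncated mean squared error $\mathrm{MSE}_T=\mathrm E\min[\{\hat\eta(x)-\eta(x)\}^2,T^2]$. Our main result is the following.

**Theorem 1** *Assume (A1) to (A4). There are constants $c,C>0$, not depending on $n$, $a_n$, $k$, $\lambda$ or $\zeta$, with the following property. If $\rho\le c$ and $N\ge Ca_n$, then every $\zeta$-maximizer satisfies*

$$\mathrm P\Big[\sup_{|z-x|\le\rho}|\hat\eta(z)-\eta(z)|>C\big\{\rho^\alpha+(u/N)^{1/2}\big\}\Big]\le Ce^{-u},\qquad 1\le u\le cN,\tag{2.5}$$

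*and, for all $T\ge1$,*

$$\mathrm{MSE}_T\le C\left(\rho^{2\alpha}+N^{-1}+T^2e^{-cN}\right).\tag{2.6}$$

The proof is given in Appendices A.1 to A.3.

**Remarks**

1. Condition (A1) holds with $a_n=O(1)$ for the quantiles of a density bounded above and away from zero. For a random sample from such a density it holds with $a_n=O(\log n)$, with probability tending to one. Under (A4b), the proof of Theorem 1 uses (A1) only inside $U$.

2. Condition (A2) holds in (1.1) whenever $\vartheta$ is three times continuously differentiable, $\vartheta'\neq0$, and $\vartheta$ takes values in the interior of the natural parameter space. It also holds for Student $t$ location families, including the Cauchy family. Both claims are checked in Appendix A.5. The binary, Poisson, gamma and normal families are coercive when $h$ maps $\mathbb R$ onto the open interval of possible means, and so are the $t$ families. For binary responses $D$ is bounded, so (A4b) does not restrict the data outside $U$ at all. Case (a) covers the other links, such as a normal response with log link or a binary response with a guessing probability.

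3. If $\rho\asymp n^{-1/(2\alpha+1)}$, $a_n=O(\log n)$ and $\log T=o(N)$, then $\mathrm{MSE}_T=O(n^{-2\alpha/(2\alpha+1)})$. This is the optimal pointwise rate of Stone (1980). The choices of KKF correspond to $m=\alpha=q+1$ and $\rho\asymp n^{-1/(2q+3)}$. Their rate therefore also holds for every larger $k$, with $\lambda\asymp nk\,n^{-(2q+2)/(2q+3)}$. If $\eta$ satisfies (A4a) apart from (2.4), it is enough that $\eta^{(q+1)}(x)$ exists at the single point $x$. Taylor's formula then gives (2.4) near $x$, and enlarging $L$ extends it to $[0,1]$.

4. Some truncation is unavoidable, also in the setting of KKF. In the logit model all responses are zero with positive probability. Then no maximizer exists, and $\zeta$-maximizers can be arbitrarily negative. The level $T$ in (2.6) may be as large as $e^{cN/4}$ at no cost in the rate. In particular, (2.6) bounds the ordinary mean squared error of the fit clipped to $[-T,T]$ when $T\ge|t_0|$. For binary responses with $H=\mathbb R$ it also bounds that of $h\{\hat\eta(x)\}$.

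5. The criterion can have many local maxima. For Cauchy responses with constant $\eta$, $q=0$ and $\lambda=0$, it splits into $k$ location likelihoods. In each of them, the number of non-global local maxima is asymptotically Poisson with mean $1/\pi$ (Reeds, 1985). Theorem 1 concerns only splines whose criterion is within $\zeta$ of the supremum.

6. Suppose that (A4a) holds and $\eta$ is Hölder smooth of order $\alpha$ on $[0,1]$. The constants in the proof are then uniform in $x$. A union bound in (2.5) gives $\sup|\hat\eta-\eta|=O_p[\rho^\alpha+\{\log(1/\rho)/N\}^{1/2}]$ whenever $\rho\to0$ and $N\ge C\max\{a_n,\log(1/\rho)\}$.

7. For fixed $k$, the exceptional event in the proof depends on $\lambda$ only through the dyadic order of $\rho$. Suppose that $\lambda$ is chosen from the data and that, with probability tending to one, $\rho$ lies within fixed multiples of a deterministic $\rho_n$ with $\rho_n\to0$ and $n\rho_n/a_n\to\infty$. Then $\hat\eta(x)-\eta(x)=O_p\{\rho_n^\alpha+(n\rho_n)^{-1/2}\}$.

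## 3 P-Spline Smoothing and its Linear Approximation

We now identify the leading term of the error. Put $w_i=w\{\eta(x_i)\}$ for $x_i\in U$ and $w_i=w(t_0)$ otherwise. Let $\mathbf F(\lambda)$ be the symmetric matrix defined by $\omega^T\mathbf F(\lambda)\omega=\sum_iw_is(x_i)^2+2J(s)$ for $s=B\omega$. With $\Gamma(z)=B(x)\mathbf F(\lambda)^{-1}B(z)^T$ and $\Gamma_i=\Gamma(x_i)$, define

$$\mathcal B=\sum_{x_i\in U}\Gamma_iw_i\{\eta(x_i)-p(x_i)\},\qquad \mathcal V=\sum_{x_i\in U}w_i\Gamma_i^2,\qquad \Lambda=\mathcal B+\sum_{x_i\in U}\Gamma_i\,\ell_i'\{\eta(x_i)\}.$$

The variable $\Lambda$ has mean $\mathcal B$ and variance $\mathcal V$. We write $\sigma_0=\rho^{2\alpha}+N^{-1}$.

**Theorem 2** *Assume (A1) to (A4), $\rho\le c$ and $N\ge Ca_n$, with constants as in Theorem 1. Then $\mathbf F(\lambda)$ is invertible, $|\mathcal B|\le C\rho^\alpha$ and $c/N\le\mathcal V\le C/N$. Every $\zeta$-maximizer satisfies*

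$$\mathrm E\min\big[\{\hat\eta(x)-\eta(x)-\Lambda\}^2,1\big]\le C(\sigma_0^2+\zeta/N)\tag{3.7}$$

*and, for all $T\ge1$,*

$$\big|\mathrm{MSE}_T^{1/2}-(\mathcal B^2+\mathcal V)^{1/2}\big|\le C\big\{\sigma_0+(\zeta/N)^{1/2}+Te^{-cN}\big\}.\tag{3.8}$$

*If in addition $N\to\infty$, $N\rho^{4\alpha}\to0$ and $\zeta\to0$, then $\{\hat\eta(x)-\eta(x)-\mathcal B\}/\mathcal V^{1/2}$ converges in distribution to $N(0,1)$.*

The proof is given in Appendix A.4.

**Remarks**

8. Under (A4a) we have $\mathcal B=\sum_i\Gamma_iw_i\eta(x_i)-\eta(x)$ and $\mathcal V=B(x)\mathbf F(\lambda)^{-1}\mathbf F(0)\mathbf F(\lambda)^{-1}B(x)^T$, which is the sandwich variance of KKF. For $\zeta\le1/N$, the remainder in (3.7) is of order $\sigma_0$, the square of the order of the error itself.

9. The condition $N\rho^{4\alpha}\to0$ includes the optimal bandwidth and every smaller one. If it holds, $N\to\infty$, $\zeta\to0$ and $\log T=o(N)$, then (3.8) gives $\mathrm{MSE}_T=(\mathcal B^2+\mathcal V)\{1+o(1)\}$. Hence the term $N^{-1}$ in (2.6) cannot be improved for any $\eta$.

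## 4 Conclusion

Under (A1) to (A4), a penalized likelihood spline behaves at a point like a local smoother with bandwidth $\rho$, even if the criterion is multimodal and the fit is poor elsewhere. The rate stated by KKF holds for the truncated mean squared error of every global maximizer, in both knot scenarios and with smoothness at one point only. Our results are restricted to one covariate, equidistant knots, smooth likelihoods with known dispersion and $\alpha\le m$. We do not show that a particular algorithm finds the global maximum, or that a particular selector of $\lambda$ meets the condition in Remark 7.

## A Technical Details

The constants $c,C>0$ may change from line to line, and we assume throughout that $\rho$ is small and $N/a_n$ is large. The moment condition in (A2) permits differentiation under the integral sign. Hence $\mathrm E_t\ell'(y,t)=0$, $\mathrm E_t\ell''(y,t)=-w(t)$, and $w$ is continuous.

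We use four facts on equidistant B-splines (de Boor, 2001).

- They are nonnegative and sum to one.
- The coefficients active on a cell are bounded by $C$ times the supremum of the spline on that cell.
- The total variation on a union of adjacent cells is at most the sum of the absolute first differences of the active coefficients.
- For $m\le q+1$, a spline is a polynomial of degree less than $m$ exactly when its coefficients are such a polynomial in the index.

### A.1 Blocks and Local Norms

Let $r_0=4(q+1)$, and let $r$ be the smallest of the numbers $r_0,2r_0,4r_0,\dots$ with $r\ge k\rho$. Then $\rho\le r/k\le r_0\rho$. It therefore suffices to prove both theorems with $\rho$ replaced by $r/k$ and $N$ by $nr/k$, and we use this notation from now on. With $\kappa=\lambda k^{2m-1}/(2nr^{2m})$, definition (2.3) gives

$$\kappa\le1/2,\qquad\text{and either } r=r_0\ \text{ or }\ \kappa\ge4^{-m}/2.\tag{A.9}$$

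Group the cells into consecutive blocks $I_j$ of $r$ cells, with any remainder added to the last block. Number the blocks so that $x\in I_0$. Each block has length between $\rho$ and $2\rho$, and its number $n_j$ of design points lies between $cN$ and $CN$. We write $\sum_{(j)}$ for the sum over $x_i\in I_j$ and $\mathrm{TV}_j$ for total variation on $I_j$. Indices $j$ beyond the ends of $[0,1]$ are called *empty*, and all block quantities are zero for them.

Let $\mathcal I_j$ be the set of indices of the B-splines active on $I_j$. An $m$-th difference *belongs to* block $j$ if its $m+1$ indices lie in $\mathcal I_j$. Each difference belongs to at most two blocks. For a spline $g=B\omega$ put

$$R_j(g)=r^{2m-1}\sum_{\text{belonging to }j}(\Delta^m\omega_l)^2,\qquad\|g\|_j^2=\max_{l\in\mathcal I_j}\omega_l^2+R_j(g).$$

The part of the penalty belonging to block $j$ is $J_j(g)=\kappa NR_j(g)$, and $J\ge\frac12\sum_jJ_j$. Adding a polynomial of degree less than $m$ changes neither $R_j$ nor $J$.

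A *cut* at $j_-<0<j_+$ is a sequence $\chi_l\in[0,1]$ of the following form. It is zero up to and including the first $q+1$ indices of $\mathcal I_{j_-}$. It equals one from the last $q+1$ indices of $\mathcal I_{j_-}$ through the first $q+1$ indices of $\mathcal I_{j_+}$. It is zero from the last $q+1$ indices of $\mathcal I_{j_+}$ onwards. In between we sample a fixed smooth step function, so that $|\Delta^\nu\chi_l|\le Cr^{-\nu}$ for $\nu\le m$. If $j_-$ or $j_+$ is empty, $\chi$ stays equal to one on that side.

Let $\chi g$ be the spline with coefficients $\chi_l\omega_l$. It equals $g$ on the blocks strictly between $j_-$ and $j_+$, and it vanishes on the blocks beyond them. Call a difference *inner* if $\chi=1$ at all its indices, *outer* if $\chi=0$ at all of them, and *mixed* otherwise. Since $m\le q+1$, every mixed difference belongs to block $j_-$ or $j_+$.

**Lemma 1** *For every spline $g$, every block and every cut, the following hold.*

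*(i) $\sup_{I_j}|g|\le\|g\|_j$, $\ \mathrm{TV}_j(g)\le C\|g\|_j$ and $\|\chi g\|_j\le C\|g\|_j$.*

*(ii) On $I_j$ we can write $g=\varphi+v$ with $\sup v^2\le C\kappa R_j(g)$ and $\|g\|_j^2\le C\{\sup\varphi^2+\kappa R_j(g)\}$. On some subinterval of length $c\rho$, $\varphi$ has constant sign and $|\varphi|\ge\frac12\sup|\varphi|$.*

*(iii) $\|g\|_j^2\le C\{N^{-1}\sum_{(j)}g(x_i)^2+\kappa R_j(g)\}$. This remains true if $\|g\|_j^2$ and each $g(x_i)^2$ are replaced by their minimum with 1.*

*(iv) $\mathrm{TV}_j(\arctan g)\le C[1+\{\kappa R_j(g)\}^{1/2}]$.*

*Proof.* Let $g_0$ be the polynomial of degree less than $m$ whose first $m$ coefficients in $\mathcal I_j$ agree with those of $g$, and put $g_1=g-g_0$. Repeated summation and the Cauchy–Schwarz inequality give, on $\mathcal I_j$,

$$|\Delta^\nu\omega_l(g_1)|\le Cr^{-\nu}R_j(g)^{1/2}\quad(0\le\nu<m),\qquad\sum_l|\Delta\omega_l(g_1)|\le CR_j(g)^{1/2}.\tag{A.10}$$

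The coefficients of $g_0$ thus form a polynomial bounded by $C\|g\|_j$ at $r$ or more consecutive integers. Lagrange interpolation at $m$ well separated indices bounds its $\nu$-th differences by $Cr^{-\nu}\|g\|_j$. Together with (A.10) and the Leibniz rule for $\Delta^m(\chi_l\omega_l)$, this proves (i).

For (ii), take $(\varphi,v)=(g,0)$ if $r=r_0$, and $(\varphi,v)=(g_0,g_1)$ otherwise. The two inequalities follow from (A.9), (A.10) and the bound of coefficients by suprema. We also obtain $\mathrm{TV}_j(v)^2\le C\kappa R_j(g)$. In both cases $\varphi$ consists of at most $2r_0$ polynomial pieces of length at least $\rho/r_0$. Markov's inequality for the derivative of a polynomial supplies the subinterval.

By (A1) this subinterval contains at least $cN$ design points, which gives the first part of (iii). The second part is the same statement if $\|g\|_j\le1$. Otherwise it follows by applying the first part to $g/\|g\|_j$.

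For (iv), let $\Psi$ be a primitive of $t\mapsto\sup_{|t'|\le\sup|v|}\{1+(t+t')^2\}^{-1}$. Its total increase is $\pi+2\sup|v|$, and

$$|\arctan g(z)-\arctan g(z')|\le|v(z)-v(z')|+|\Psi\{\varphi(z)\}-\Psi\{\varphi(z')\}|.$$

Since $\varphi$ has a bounded number of monotone pieces, (iv) follows. ∎

### A.2 The Likelihood on a Single Block

Fix compact intervals $K\subset K'\subset H$, with $\eta(U)\subset K$ and $K$ in the interior of $K'$. Write $M=M_{K'}$.

**Lemma 2** *There are constants $0<\gamma<\delta<1$ with the following property. Let $I_j\subset U$, let $\bar t\in K$, and let $\bar p$ be a polynomial of degree less than $m$. Suppose that $\|\bar p-\bar t\|_j\le\gamma$ and that $|\eta(x_i)-\bar t|\le\gamma$ for $x_i\in I_j$. Put*

$$\beta_j=\max_{x_i\in I_j}|\eta(x_i)-\bar p(x_i)|,\qquad L_j(s)=\sum\nolimits_{(j)}\big[\ell_i\{\bar p(x_i)\}-\ell_i\{s(x_i)\}\big].$$

*Then there is a function $Z_j\ge0$ of the responses in $I_j$, not depending on $\lambda$ for given $k$ and $r$, with $\mathrm E\exp(Z_j/C)\le2$ and $\sum_{(j)}M(y_i)\le CN+Z_j$. With $W_j=Z_j+CN\beta_j^2$, all splines $s=\bar p+g$ satisfy*

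$$L_j(s)+\tfrac12J_j(s)\ge cN\min(\|g\|_j^2,1)-W_j.\tag{A.11}$$

*If $\|g\|_j\le\delta$, then also*

$$|L_j(s)|\le CN\|g\|_j^2+W_j\tag{A.12}$$

*and, for every spline $\phi$,*

$$\Big|\sum\nolimits_{(j)}\phi(x_i)\big[\ell_i'\{s(x_i)\}-\ell_i'\{\bar p(x_i)\}+w_ig(x_i)\big]\Big|\le C\|\phi\|_j\big(N\|g\|_j^2+W_j\big).\tag{A.13}$$

*Proof.* We take $\delta$ so small that the $3\delta$-neighbourhood of $K$ lies in $K'$, and we take $\gamma\le\delta/2$.

*Small $g$.* Let $X_i$ stand for either $\ell_i'\{\bar p(x_i)\}$ or $\ell_i''\{\bar p(x_i)\}+w_i$. In both cases $|\mathrm EX_i|\le C\beta_j$. Let $N\xi$ be the largest absolute partial sum of $X_i-\mathrm EX_i$ over the block, maximized over the two cases. The maximal form of Bernstein's inequality gives $\mathrm P(\xi>u)\le4e^{-cNu^2}$ for $0<u\le1$. For a large constant $C_0$, the event

$$\Omega_1=\Big\{\xi\le1,\ \sum\nolimits_{(j)}M(y_i)\le C_0N\Big\}$$

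therefore has probability at least $1-Ce^{-cN}$. Summation by parts gives, for any function $f$,

$$\Big|\sum\nolimits_{(j)}f(x_i)X_i\Big|\le CN(\xi+\beta_j)\{\sup\nolimits_{I_j}|f|+\mathrm{TV}_j(f)\}.\tag{A.14}$$

Apply this to $g$ and $g^2$, using Lemma 1(i). On $\Omega_1$ and for $\|g\|_j\le\delta$, a Taylor expansion yields

$$\Big|L_j(s)-\tfrac12\sum\nolimits_{(j)}w_ig(x_i)^2\Big|\le CN\big\{(\xi+\beta_j)\|g\|_j+\|g\|_j^3\big\}.$$

By Lemma 1(iii), $\sum_{(j)}w_ig(x_i)^2+J_j(g)\ge cN\|g\|_j^2$. We fix $\delta$ so small that this absorbs the cubic term. Then (A.11) and (A.12) hold on $\Omega_1$ for $\|g\|_j\le\delta$, with $CN\xi^2$ in place of $Z_j$. A Taylor expansion of $\ell_i'$, together with (A.14) for $f=\phi g$, gives (A.13) in the same way.

*A uniform law.* Fix $\bar t$ for the moment and define, for $t\in\bar H$,

$$\psi(y,t)=2\log\frac{1+\exp\{\ell(y,t)-\ell(y,\bar t)\}}2,\qquad\bar\psi(t)=\mathrm E_{\bar t}\psi(y,t).$$

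Then $\ell(y,t)-\ell(y,\bar t)\le\psi(y,t)$ and $|\psi|\le2M$. The function $\bar\psi$ is continuous on $\bar H$ and vanishes at $\bar t$. By Fatou's lemma the extended densities have mass at most one. Jensen's inequality and identifiability thus give $\bar\psi(t)<0$ for $t\ne\bar t$.

We give $\bar H$ the metric $|\arctan t-\arctan t'|$, in which it is compact. Let $\epsilon>0$ and $C_*<\infty$ be given. We claim that, if $\gamma$ is small enough, there is an event $\Omega_2$ of probability at least $1-Ce^{-cN}$ on which

$$\sum\nolimits_{(j)}\psi(y_i,t_i)\le\sum\nolimits_{(j)}\bar\psi(t_i)+\epsilon N\tag{A.15}$$

for all sequences $(t_i)$ in $\bar H$ of variation at most $C_*$.

First let the responses be independent with the common law $\mathrm P_{\bar t}$. Let $\Upsilon(y)$ be the modulus of continuity of $\psi(y,\cdot)$ at distance $2\nu$. Given $\epsilon'>0$, dominated convergence allows us to choose $\nu$ with $\mathrm E_{\bar t}\Upsilon\le\epsilon'$. Take a finite $\nu$-net of $\bar H$, and split the observations into $G$ consecutive groups of nearly equal size.

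Let $\Omega_2$ be the event that, in each group, the averages of $M$, of $\Upsilon$ and of $\psi$ at each net point are within $\epsilon'$ of their $\mathrm P_{\bar t}$-expectations. By Cramér's inequality, its complement has probability at most $Ce^{-c'N}$ for some $c'>0$. If the $t_i$ oscillate by at most $\nu$ in a group, they lie within $2\nu$ of one net point. On $\Omega_2$ such a group contributes at most $4\epsilon'$ per observation to $\sum_{(j)}(\psi-\bar\psi)$. There are at most $C_*/\nu$ other groups, and each contributes at most $CN/G$. Choosing $\epsilon'$ small and then $G$ large gives (A.15).

The likelihood ratio of the actual law of the block to this common law has second moment at most $(\mathrm E_{\bar t}e^{2\gamma M})^{n_j}$. For small $\gamma$ this is at most $e^{c'N/2}$. By the Cauchy–Schwarz inequality, the actual probability of $\Omega_2^c$ is at most $Ce^{-c'N/4}$, which proves the claim.

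*Large $g$.* Let $\|g\|_j>\delta$. We may assume that all $s(x_i)$ lie in $H$, since otherwise $L_j(s)=\infty$. We always have $L_j(s)\ge-\sum_{(j)}M(y_i)$. If $\kappa R_j(s)\ge2(C_0+1)$, it follows that $L_j(s)+\frac12J_j(s)\ge N$ on $\Omega_1$.

Otherwise Lemma 1(iv) bounds the variation of the sequence $s(x_i)$ by a constant $C_*$. Since $\|s-\bar t\|_j\ge\delta/2$, the truncated form of Lemma 1(iii) gives, for a small constant $\delta'>0$,

$$N^{-1}\#\{x_i\in I_j:|s(x_i)-\bar t|\ge\delta'\}+\kappa R_j(s)\ge c\delta^2 .$$

The function $-\bar\psi$ is nonnegative, and it is bounded away from zero on $|t-\bar t|\ge\delta'$. Hence $-\sum_{(j)}\bar\psi\{s(x_i)\}+\frac12J_j(s)\ge3\epsilon N$ for some $\epsilon>0$ that does not depend on $\gamma$. Use (A.15) with this $\epsilon$, and take $\gamma\le\epsilon/C_0$. Replacing $\bar t$ by $\bar p$ changes the log likelihood by at most $\gamma C_0N$ on $\Omega_1$. We conclude that $L_j(s)+\frac12J_j(s)\ge\epsilon N$ on $\Omega=\Omega_1\cap\Omega_2$.

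So far $\gamma=\gamma(\bar t)$ and $\epsilon$ depend on $\bar t$, whereas $\delta$ does not. Cover $K$ by finitely many intervals of radius $\gamma(\bar t)/2$ around points $\bar t$, and let $\gamma$ be the smallest radius. The hypotheses at any point of $K$ then imply those at one of the centres, so the constants are uniform over $K$.

*Definition of $Z_j$.* Put

$$Z_j=CN\xi^2\,1_\Omega+C\Big\{N+\sum\nolimits_{(j)}M(y_i)\Big\}1_{\Omega^c}.$$

The asserted inequalities have been shown on $\Omega$. On $\Omega^c$ they follow directly from the definition of $M$. By the tail bound for $\xi$ and the Cauchy–Schwarz inequality, $\mathrm Ee^{\theta Z_j}\le C+Ce^{C\theta N-cN}$ for small $\theta$. This is bounded once $\theta$ is small enough, and Jensen's inequality then gives $\mathrm E\exp(Z_j/C)\le2$. ∎

### A.3 Proof of Theorem 1

*Step 1: comparison with a cut.* By Lemma 1(i) we can fix $0<\delta_1\le\delta$ such that $\|g\|_j<\delta_1$ implies $\|g-\chi g\|_j\le\delta$ for every cut. Choose $d>0$ so small that the points of $[0,1]$ within distance $d$ of $x$ lie in $U$. We also require that $\|p-t_0\|_j$ and $\sup_{I_j}|\eta-t_0|$ are at most $\min(\gamma,\delta_1/8)$ on all blocks within this distance. Two further requirements on $d$ appear below. Neither involves constants that depend on $d$.

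Put $l^*=\lfloor d/(2\rho)\rfloor-1$, so that $l^*\ge d/(4\rho)$. Lemma 2 applies to the blocks $|j|\le l^*$ with $\bar p=p$ and $\bar t=t_0$, and (2.4) gives $\beta_j\le C\{(|j|+1)\rho\}^\alpha$. Define

$$Z^*=1+\max_{0\le l\le l^*}\frac1{2l+1}\sum_{|j|\le l}Z_j,\qquad V_l=\frac1N\Big(1+\sum_{|j|\le l}W_j\Big).$$

The $Z_j$ are independent. The exponential Markov inequality and a union bound over $l$ give

$$\mathrm P(Z^*>u)\le Ce^{-u/C},\qquad V_l\le C(l+1)\big[Z^*/N+\{(l+1)\rho\}^{2\alpha}\big].\tag{A.16}$$

From now on let $g=\hat\eta-p$, and put

$$e_j=\|g\|_j^2,\qquad\bar e_j=\min(e_j,\delta_1^2),\qquad S_l=\sum_{|j|\le l}\bar e_j.$$

Call $j$ *good* if $e_j<\delta_1^2$. Empty indices are good.

Take a cut at $j_-<0<j_+$ with $|j_\pm|\le l\le l^*$, and let $\tilde s=\hat\eta-\chi g$. This spline equals $p$ strictly between the two cut blocks and equals $\hat\eta$ beyond them. Its inner differences vanish, and its outer differences are those of $\hat\eta$. Since $l_p(\tilde s)\le l_p(\hat\eta)+1$, we get

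$$\sum_{j_-<j<j_+}\big\{L_j(\hat\eta)+\tfrac12J_j(\hat\eta)\big\}\le1+\sum_{j=j_\pm}\big\{|L_j(\hat\eta)|+|L_j(\tilde s)|+J_j(\tilde s)\big\}.\tag{A.17}$$

If both $j_\pm$ are good, then (A.11) and (A.12) turn this into

$$\sum_{j_-<j<j_+}\bar e_j\le C_1(e_{j_-}+e_{j_+})+C_1V_l\tag{A.18}$$

with a constant $C_1$ that does not depend on $d$. By (A.16), we can take $d$ and $c_3$ so small that $Z^*\le c_3N$ implies

$$C_1V_l\le\delta_1^2(l+1)/8\qquad\text{for all } l\le l^*.\tag{A.19}$$

*Step 2: good blocks exist on both sides.* We construct an event $\mathcal A\subset\{Z^*\le c_3N\}$ with $\mathrm P(\mathcal A^c)\le Ce^{-cN}$. On $\mathcal A$, every $\zeta$-maximizer will have a good index in $(l^*/3,l^*]$ and one in $[-l^*,-l^*/3)$.

*Under (A4a).* Let $\epsilon>0$ be small. Since $\eta$ is Riemann integrable, there is a smooth function $\tilde\eta:\mathbb R\to K$ with $|\tilde\eta-\eta|\le\epsilon$ outside a finite union of intervals of total length $\epsilon$. It is obtained by smoothing a step function. Call a block *regular* if it does not meet these intervals. For small $\rho$, at most $2\epsilon/\rho$ blocks are irregular.

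Let $s^*$ be the spline with coefficients $\tilde\eta(l/k)$, and let $\bar t_j$ be the value of $\tilde\eta$ at the left end of $I_j$. The spline $s^*$ takes values in $K$. For small $\rho$ we have $J(s^*)\le\epsilon n$ and $\|s^*-\bar t_j\|_j\le\epsilon$, and $|\eta-\bar t_j|\le2\epsilon$ on regular blocks.

On each regular block, apply Lemma 2 with $\bar p=\bar t=\bar t_j$, and call the resulting variable $Z_j'$. We use (A.11) for $\hat\eta$ and (A.12) for $s^*$. On irregular blocks we use $\ell_i\{\hat\eta(x_i)\}-\ell_i\{s^*(x_i)\}\le M(y_i)$. The inequality $l_p(s^*)\le l_p(\hat\eta)+1$ then gives

$$cN\sum_{\text{regular}}\min(\|\hat\eta-\bar t_j\|_j^2,1)\le1+C\epsilon n+2\sum_{\text{regular}}Z_j'+\sum_{x_i\text{ in irregular blocks}}M(y_i).$$

There are at most $n/N$ blocks. For $N\ge C/\epsilon$, the right side is therefore at most $C\epsilon n$ with probability at least $1-2e^{-c\epsilon n}$, where $C$ does not depend on $\epsilon$. Let $\mathcal A$ be the intersection of this event with $\{Z^*\le c_3N\}$.

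On $\mathcal A$, all but $C\epsilon/\rho$ blocks are regular and have $\|\hat\eta-\bar t_j\|_j<\delta_1/2$. If $\epsilon\le\delta_1/8$, such a block with $|j|\le l^*$ is good, by the choice of $d$ and the triangle inequality. Taking $C\epsilon<d/8$ leaves fewer than $l^*/2$ exceptions, which proves the assertion.

*Under (A4b).* Suppose that $\sum_iD(y_i)\le D_0n$. Comparing $\hat\eta$ with the constant $t_0$ gives $\sum_j\Sigma_j\le2(D_0+1)n$, where

$$\Sigma_j=\sum\nolimits_{(j)}\big[\sup\nolimits_t\ell_i(t)-\ell_i\{\hat\eta(x_i)\}\big]+J_j(\hat\eta)\ge0.$$

With $A_1=80(D_0+1)/d$, at most $l^*/10$ blocks have $\Sigma_j>A_1N$.

Let $3\pi_0$ be the smaller of the two probabilities in the definition of coercivity. By Scheffé's lemma we may take $d$ so small that $\mathrm P_{\eta(z)}$ is within total variation distance $\pi_0$ of $\mathrm P_{t_0}$ for $|z-x|\le d$. Divide each block into $G'$ equal parts, with the constant $G'$ so large that the subinterval in Lemma 1(ii) always contains one part. Put $c_4=\pi_0c_1/(4G')$ and $A_2=2A_1/c_4$. By coercivity there is an $A_3$ such that the two sets

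$$\mathcal Y_\pm=\{y:\ell(y,t)\le\ell(y,t_0)-A_2\ \text{ whenever }\pm t\ge A_3\}$$

each have $\mathrm P_{t_0}$-probability at least $2\pi_0$. Call a block *rich* if each of its parts contains at least $c_4N$ responses in $\mathcal Y_+$ and at least $c_4N$ in $\mathcal Y_-$. By Chernoff's bound, a block with $|j|\le l^*$ is rich with probability at least $1-Ce^{-cN}$.

Consider a rich block with $\Sigma_j\le A_1N$. Neither $\hat\eta\ge A_3$ nor $\hat\eta\le-A_3$ can hold throughout a part, since either would force $\Sigma_j\ge2A_1N$. Also $\kappa R_j(\hat\eta)\le A_1$. Lemma 1(ii) now bounds $\|\hat\eta\|_j$, and hence $\|g\|_j$, by a constant. On this block $p$, $\hat\eta$ and every $\tilde s$ therefore take values in a fixed compact interval $K''\supset K$. For a large constant $C'$, we have $\sum_{(j)}M_{K''}(y_i)\le C'N$ with probability at least $1-e^{-N}$.

Let $\mathcal A$ be the event that $Z^*\le c_3N$, that $\sum_iD(y_i)\le D_0n$, and that at most $l^*/10$ of the blocks $|j|\le l^*$ fail to be rich or violate the bound on $M_{K''}$. Markov's inequality for the number of failures gives $\mathrm P(\mathcal A^c)\le Ce^{-cN}$.

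On $\mathcal A$ we can choose $j_\pm$ with $2l^*/3<|j_\pm|\le l^*$ that are either empty or have all the properties above. The right side of (A.17) is then at most $CN$. By (A.11) and (A.19),

$$\sum_{j_-<j<j_+}\bar e_j\le C+\delta_1^2(l^*+1)/8.$$

For small $\rho$, fewer than $l^*/4$ of these indices fail to be good. Hence there is a good index with $l^*/3<|j|\le2l^*/3$ on each side.

*Step 3: iteration.* We work on $\mathcal A$. Let $l_0$ be a large constant and let $l_0\le l\le l^*/3$. Let $j_+$ be the first good index above $l$, let $j_-$ be the last good index below $-l$, and put $l'=\max|j_\pm|$. Step 2 shows that $l'\le l^*$. At least $l'-l-1$ indices between $j_-$ and $j_+$ are not good, so (A.18) and (A.19) give

$$l'-l-1\le2C_1+(l'+1)/8.$$

Hence $l'\le3l$ if $l_0\ge2C_1+2$. Both $(l,3l]$ and $[-3l,-l)$ therefore contain a good index.

Now choose $j_\pm$ anew, as minimizers of $\bar e_j$ over these two ranges. They are good, and $e_{j_-}+e_{j_+}\le S_{3l}/(2l)$. Applying (A.18) once more yields

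$$S_l\le\frac{C_1}{2l}S_{3l}+C_1V_{3l}.\tag{A.20}$$

Put $\sigma=Z^*/N+\rho^{2\alpha}$ and $\Phi=\max_{l_0\le l\le l^*}S_l/l^{2\alpha+1}$, and take $l_0\ge3^{2\alpha+1}C_1$. For $l\le l^*/3$, (A.16) and (A.20) give $S_l/l^{2\alpha+1}\le\Phi/2+C\sigma$. For $l>l^*/3$, the trivial bound $S_l\le2l+1$ gives $S_l/l^{2\alpha+1}\le C\rho^{2\alpha}$. Thus $\Phi\le C\sigma$. Since $S_l$ is nondecreasing in $l$,

$$S_l\le C\sigma(l+1)^{2\alpha+1},\qquad0\le l\le l^*.\tag{A.21}$$

If $Z^*\le c_5N$ for a small constant $c_5$, the right side for $l=1$ is below $\delta_1^2$. Then $e_j=\bar e_j\le C\sigma$ for $|j|\le1$. Lemma 1(i) and (2.4) give

$$\sup_{|z-x|\le\rho}|\hat\eta(z)-\eta(z)|\le C\big\{\rho^\alpha+(Z^*/N)^{1/2}\big\}\quad\text{on }\mathcal A\cap\{Z^*\le c_5N\}.$$

This event has probability at least $1-Ce^{-cN}$. The tail bound in (A.16) now gives (2.5), and $\mathrm EZ^*\le C$ gives (2.6). Neither $\mathcal A$ nor $Z^*$ depends on $\lambda$ once $k$ and $r$ are fixed, which justifies Remark 7. ∎

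### A.4 Proof of Theorem 2

*The weights.* For splines $f=B\omega$ and $\tilde f=B\tilde\omega$, write $\langle f,\tilde f\rangle=\omega^T\mathbf F(\lambda)\tilde\omega$. Lemma 1(iii) gives $\langle f,f\rangle\ge cN\sum_j\|f\|_j^2$. Hence $\mathbf F(\lambda)$ is invertible, and $\langle\Gamma,f\rangle=f(x)$ for all splines $f$. From $\langle\Gamma,\Gamma\rangle=\Gamma(x)\le\|\Gamma\|_0$ we obtain

$$\langle\Gamma,\Gamma\rangle\le C/N,\qquad\sum_j\|\Gamma\|_j^2\le C/N^2.$$

Let $\chi$ be a cut at $\pm l$ with $l\ge1$. Then $\langle\Gamma,\Gamma-\chi\Gamma\rangle=0$. In this identity the terms from inner blocks and inner differences vanish, and the outer terms are nonnegative. All other terms belong to the blocks $\pm l$. By Lemma 1,

$$\sum_{|j|>l}\|\Gamma\|_j^2\le C\big(\|\Gamma\|_{-l}^2+\|\Gamma\|_l^2\big).$$

The tail sums therefore decrease geometrically. This gives the following analogue, uniform in $k$ and $\lambda$, of the decay bound of Demko (1977):

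$$\|\Gamma\|_j\le CN^{-1}e^{-c|j|}.\tag{A.22}$$

The bounds $|\mathcal B|\le C\rho^\alpha$ and $\mathcal V\le C/N$ follow. Moreover $\sum_iw_i\Gamma_i=\langle\Gamma,1\rangle=1$. By (A.22), a bounded number of blocks around $x$ contribute at least $1/2$ to this sum. The Cauchy–Schwarz inequality then gives $\mathcal V\ge c/N$.

*The expansion.* Put $l_1=\lceil C_2\log(1/\sigma_0)\rceil$, with $C_2$ so large that the factor $e^{-cl_1}$ in (A.22) is at most $\sigma_0$. For small $\rho$ we have $l_1\le l^*$.

We work on $\mathcal A'=\mathcal A\cap\{Z^*\le N^{1/2}\}$, whose complement has probability at most $C/N^2$. On this event $\sigma\le2\sigma_0^{1/2}$, so (A.21) shows that all indices $|j|\le l_1$ are good. For these indices, (A.16) and (A.21) give

$$e_j+W_j/N\le C\sigma(|j|+1)^{2\alpha+1}.\tag{A.23}$$

Let $\chi$ be a cut at $\pm l_1$. Put $\phi=\chi\Gamma$, $\phi_i=\phi(x_i)$ and $\mathcal L(u)=l_p(\hat\eta+u\phi)$. The bound (A.22) also holds for $\phi$, and $2J(\phi)\le\langle\phi,\phi\rangle\le C/N$. For $|u|\le N^{1/2}$, the values of $\hat\eta+u\phi$ on the blocks $|j|\le l_1$ lie in $K'$. By the bound on $\sum_{(j)}M(y_i)$ in Lemma 2,

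$$|\mathcal L''(u)|\le\sum_iM(y_i)\phi_i^2+2J(\phi)\le C/N.$$

Since $\mathcal L(u)\le\mathcal L(0)+\zeta$, taking $u=\pm(\zeta N)^{1/2}$ gives $|\mathcal L'(0)|\le C(\zeta/N)^{1/2}$.

The polynomial $p$ is not penalized, so

$$\mathcal L'(0)=\sum_i\phi_i\ell_i'\{p(x_i)\}-\langle\phi,g\rangle+\sum_i\phi_i\big[\ell_i'\{\hat\eta(x_i)\}-\ell_i'\{p(x_i)\}+w_ig(x_i)\big],$$

where the sums run over the blocks $|j|\le l_1$. By (A.13), (A.22) and (A.23), the last sum is at most $C\sigma$ in absolute value. Next, $\langle\chi\Gamma,g\rangle$ and $\langle\Gamma,\chi g\rangle=g(x)$ differ only in terms belonging to the blocks $\pm l_1$. Their difference is at most $CN\sum_{j=\pm l_1}\|\Gamma\|_j\|g\|_j\le C\sigma_0$. As $g(x)=\hat\eta(x)-\eta(x)$ and $\sigma\le Z^*\sigma_0$, we obtain on $\mathcal A'$

$$\Big|\hat\eta(x)-\eta(x)-\sum_i\phi_i\ell_i'\{p(x_i)\}\Big|\le C\big\{Z^*\sigma_0+(\zeta/N)^{1/2}\big\}.\tag{A.24}$$

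It remains to compare the sum in (A.24) with $\Lambda$. Put $\varepsilon_i=\eta(x_i)-p(x_i)$. The independent variables

$$\ell_i'\{p(x_i)\}-\ell_i'\{\eta(x_i)\}-w_i\varepsilon_i$$

have means and variances of order $O(\varepsilon_i^2)$. By (A.22), their sum with weights $\phi_i$ has mean $O(\rho^{2\alpha})$ and variance $O(\rho^{2\alpha}/N)$. Since $\sum_i|\phi_i-\Gamma_i|\le C\sigma_0$, replacing $\phi_i$ by $\Gamma_i$ in the remaining terms changes the sum by $O(\sigma_0)$ in $L_2$. Hence

$$\mathrm E\Big[\sum_i\phi_i\ell_i'\{p(x_i)\}-\Lambda\Big]^2\le C\sigma_0^2.$$

Together with (A.24), $\mathrm E(Z^*)^2\le C$ and $\mathrm P(\mathcal A'^c)\le C\sigma_0^2$, this proves (3.7).

*Consequences.* By (A.22), $\mathrm E\Lambda^4\le C\sigma_0^2$. Since $(|\Lambda|-1)_+\le\Lambda^2$, the $L_2$ norm of $\min(|\Lambda|,1)$ differs from $(\mathcal B^2+\mathcal V)^{1/2}$ by at most $C\sigma_0$. The map $t\mapsto\min(|t|,1)$ is subadditive, so (3.7) gives (3.8) for $T=1$. General $T$ follows because (2.5) implies $\mathrm P\{|\hat\eta(x)-\eta(x)|>1\}\le Ce^{-cN}$.

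Finally, $\sum_i|\Gamma_i|^3/\mathcal V^{3/2}\le CN^{-1/2}$, so Lyapunov's theorem applies to $(\Lambda-\mathcal B)/\mathcal V^{1/2}$. Under the additional conditions of the theorem, the right side of (3.7) is $o(1/N)$. This proves the normal limit. ∎

### A.5 Verification of (A2)

Consider a non-degenerate exponential family with $\vartheta$ as in Remark 2. On a compact interval $K$, the first three derivatives of $\ell$ and its oscillation are bounded by $C(1+|y|)$. This bound has an exponential moment uniformly over $t\in K$. The quantity $\sup_H\ell(y,\cdot)-\ell(y,t)$ is at most the Cramér transform of $\mathrm P_t$ at $y$. By Chernoff's bound applied to each tail, it exceeds $u$ with $\mathrm P_t$-probability at most $2e^{-u}$. This proves the moment condition. After removing a null set of values $y$, it also shows that $\ell(y,\cdot)$ is bounded above.

The function $\ell$ is concave in $\vartheta$, and $\vartheta$ is monotone in $t$. Hence $\exp\ell(y,t)$ has finite limits at both ends of $H$. Suppose that one such limit coincided almost everywhere with the density at some $\bar t\in H$. Subtracting the log likelihood ratios at two different values of $y$ would give $\vartheta(t)\to\vartheta(\bar t)$ at that end, which contradicts strict monotonicity. Identifiability within $H$ is clear, and $w=(\vartheta')^2\,b''(\vartheta)>0$.

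For a Student $t$ location family, the derivatives of $\ell$ are bounded and $M_K(y)\le C+C\log(1+y^2)$. This has an exponential moment for small $\theta$. The information is a positive constant, and the density tends to zero as $t\to\pm\infty$. Thus (A2) holds and the family is coercive.
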